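# How much can a copula model improve the calibration of a multivariate control chart?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density level set control chart can be calibrated by an empirical quantile or, as Verdier (2013) proposes, by simulation from a fitted copula model. With a held-out empirical quantile, the realized false alarm rate has asymptotic variance $\alpha(1-\alpha)/n$. We determine how far this can be lowered when the margins are unknown, in the local asymptotic minimax sense, by charts that estimate the level set consistently.

At every density with $d$ independent components, and for every $\alpha\le1/2$, the factor $\alpha(1-\alpha)$ cannot be replaced by less than a universal multiple of $d\alpha^2(\alpha^{-1/d}-1)$. This last value is attained, and the multiple can be taken to tend to one when both $d$ and $1/\alpha$ grow. For a known copula whose density is smooth and positive on the closed cube, and convex tolerance regions, the best possible order as $\alpha\to0$ is $\alpha^{2-1/d}$. An example shows that convexity cannot be dropped.

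The main tool is an inequality for the Hájek projection of a tail event of an independent sum. It extends a theorem of Keller and Klein from the uniform discrete cube to all product measures, with an asymptotically sharp constant.

*Keywords:* Multivariate control chart; Copulas; Level sets; False alarm rate; Efficiency bound; Hájek projection

## 1. Introduction

The user of a control chart fixes a false alarm rate $\alpha$, but the rate actually obtained depends on the learning sample. It can be far from $\alpha$, and this variability is a recognized difficulty in process monitoring (Gandy and Kvaløy, 2013).

Consider a chart that signals when the estimated density of a new observation falls below a threshold. Cadre et al. (2013) take an empirical quantile as the threshold. Verdier (2013) estimates the density through a copula model and, to improve on that choice, computes the quantile from a large sample simulated from the model. He proves that this threshold is consistent. The chart has since been studied by Easton et al. (2022) and Nascimento et al. (2026).

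We ask how large the improvement can be. An empirical quantile needs of the order of $1/\alpha$ observations to deliver a rate $\alpha$ with a given relative accuracy. A copula model may need fewer, because it can combine coordinates of different observations to produce alarms that never occurred in the sample. We find the limit of this effect. For independent components, the number $1/\alpha$ in the asymptotic relative variance can be reduced to

$$d(\alpha^{-1/d}-1),$$

and essentially no further, whatever the margins and the calibration method. This quantity decreases to $\log(1/\alpha)$ as $d\to\infty$. The lower bound holds at each density, and not only at a least favourable one.

The reduction of such a problem to a projection is classical (Bickel et al., 1993; for copula models, Chen et al., 2006). The difficulty is to bound the projection from below for all margins. With independent components, the alarm region is a tail event of a sum of independent variables with arbitrary laws.

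Two special cases have been studied. For two summands, the question concerns the variance of the Mann–Whitney statistic, and Birnbaum and Klose (1957) obtained sharp bounds. For weighted sums of fair signs, it concerns the degree-one Fourier weight of a halfspace. Gotsman and Linial (1994) treated balanced halfspaces. Keller and Klein (2019) proved a lower bound of order $\alpha^2\log(1/\alpha)$, with an unspecified constant, which settled a conjecture of Kalai et al. (2016).

Our inequality covers any number of summands with any laws and gives the leading constant. Its proof uses a change of measure and an inequality of Feige (2006), in place of the local Chernoff inequalities of Keller and Klein. On the statistical side, Ohn (2026) gives minimax rates in $n$ for the coverage of highest-density sets with covariates. The dependence on $\alpha$ and $d$ found here is, to our knowledge, new.

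Section 2 describes the calibration problem, and Section 3 derives its efficiency bound. The main results are stated in Section 4 and illustrated in Section 5. The proofs are in the appendices.

## 2. Calibration of a level set chart

Let $X=(X^{(1)},\dots,X^{(d)})$, $d\ge2$, have density

$$h(x)=c(F_1(x_1),\dots,F_d(x_d))\,f_1(x_1)\cdots f_d(x_d),$$

where $c$ is a copula density and $F_j$ is a distribution function with density $f_j$. Write $U_j=F_j(X^{(j)})$ and $P_h(E)=\int_Eh$. The tolerance region is $D=\{h\ge c_\alpha\}$ and the alarm region is $A=\{h<c_\alpha\}$.

**Assumption 1.**

1. The copula density $c$ is positive and of class $C^2$ on $[0,1]^d$.
2. We have $0<\alpha\le1/2$, and the threshold $c_\alpha$ satisfies $P_h(A)=\alpha$.

The first condition holds for the independence, Frank and Plackett copulas, and for the bivariate Farlie–Gumbel–Morgenstern copula with $|\theta|<1$. It therefore covers both in-control distributions simulated by Verdier (2013). It excludes copulas with unbounded densities, such as the Clayton family. No smoothness is required of the margins. We set $M=\max_j\|\partial_j\log c\|_\infty$.

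A *chart* is a sequence of jointly measurable random alarm regions $A_n$, built from an i.i.d. learning sample $X_1,\dots,X_n$ and possibly from auxiliary randomness. Its realized false alarm rate is $P_h(A_n)$. It is *consistent at $h$* if $P_h(A_n\triangle A)\to0$ in probability under $h$. Verdier's chart has this property whenever his convergence theorem applies. Some such restriction is needed, since a finely scattered set can have nearly the right probability without using any data (see Ohn, 2026).

Our benchmark estimates $h$ from $o(n)$ observations and takes the empirical $\alpha$-quantile of the estimated density on the others. In the absence of ties, its realized rate is a uniform order statistic (Wilks, 1941), with mean squared error equivalent to $\alpha(1-\alpha)/n$.

## 3. Efficiency bound in the copula model

### 3.1. Perturbation of the margins

Let $g=(g_1,\dots,g_d)$ be polynomials with $\int_0^1g_j=0$, and put $G_j(u)=\int_0^ug_j$. For small $t$, let $h_t$ have copula density $c$ and margins $F_j+tG_j(F_j)$. These margins are as smooth as the original ones. Uniformly in $x$,

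$$h_t=h\,\{1+ts_g+O(t^2)\},\qquad s_g=\sum_{j=1}^d\{g_j(U_j)+G_j(U_j)\,\partial_j\log c(U)\}.\tag{1}$$

The local risk of a chart is

$$R(h)=\sup_g\,\sup_{K>0}\,\liminf_{n\to\infty}\,\sup_{|t|\le K/\sqrt n}n\,E_{h_t}\big[\{P_{h_t}(A_n)-\alpha\}^2\big].$$

With the convention $0/0=0$, define

$$V=\sup_g\frac{\{E(\mathbf 1_As_g)\}^2}{E(s_g^2)},\qquad W=\sum_{j=1}^d\operatorname{Var}\{P(A\mid X^{(j)})\}.$$

Since $Es_g=0$, we have $V\le\alpha(1-\alpha)$.

### 3.2. Calibration by simulation

We use the following version of Verdier's procedure, with a known copula.

1. From the first $m$ observations, where $m\to\infty$ and $m/n\to0$, compute a Gaussian kernel estimator $\hat h$ that is consistent in $L^1$. A bandwidth $m^{-1/(d+4)}$ achieves this for every density (Devroye, 1983).
2. Simulate $N$ points from the copula and transform them by the empirical marginal quantile functions of the remaining observations. Assume $N/n\to\gamma\in(0,\infty]$.
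3. Let $\hat c$ be the empirical $\alpha$-quantile of $\hat h$ on these points, and set $A_n=\{\hat h<\hat c\}$.

Any $L^1$-consistent estimator with Lebesgue-null contours can be used in the first step.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) Every chart consistent at $h$ satisfies $R(h)\ge V$, even if it knows the copula.*

*(b) The chart above is consistent at $h$ and has $R(h)=\sigma^2+\alpha(1-\alpha)/\gamma$, where $\sigma^2$ does not depend on $\gamma$ and*

$$V\le\sigma^2\le d^2(1+M)^2V.$$

*For the independence copula, $\sigma^2=V=W$.*

Thus $V$ is the optimal risk under independence. For the other copulas of Assumption 1, it is the optimal risk up to a factor that depends neither on $\alpha$ nor on the margins. Efficiency also requires $N/n\to\infty$ in this procedure, whereas Verdier's analysis takes $N$ proportional to $n$.

## 4. Limits of the improvement

### 4.1. Independent components

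If $c\equiv1$, then $A=\{\sum_jY_j>-\log c_\alpha\}$, where the variables $Y_j=-\log f_j(X^{(j)})$ are independent. Put

$$B(d,\alpha)=d\alpha^2(\alpha^{-1/d}-1),\qquad\tau=\frac1d+\frac1{\log(1/\alpha)}.$$

**Theorem 2.** *There is a universal constant $\kappa>0$ with the following property. Let $Y_1,\dots,Y_d$ be arbitrary independent real random variables, and let $A=\{\sum_jY_j>t\}$ have probability $\alpha\in(0,1/2]$. Then $W=\sum_j\operatorname{Var}\{P(A\mid Y_j)\}$ satisfies*

$$W\ge\kappa\,B(d,\alpha),\tag{2}$$

$$W\ge\{1-2\tau\log(164/\tau)\}\,B(d,\alpha),\tag{3}$$

$$W\ge d\alpha^2\{(d^2\alpha)^{-1/d}-1\}.\tag{4}$$

*In particular, these bounds hold for $V$ at every product density satisfying Assumption 1. Conversely, for every $d$ and $\alpha$, some such density has $V=B(d,\alpha)$. This value is also a limit of values of $V$ at real-analytic product densities that vanish at infinity and have bounded derivatives.*

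The infimum of $V$ over product densities is therefore of order $B(d,\alpha)$, uniformly in both parameters. By (3), it is equivalent to $B(d,\alpha)$ when $d\to\infty$ and $\alpha\to0$, at any relative speed. Bound (4) is more useful in small dimension. For fixed $d$ and $\alpha\to0$, it is within a factor $d^{2/d}<2.1$ of $B(d,\alpha)$.

Since $B(d,\alpha)\ge\alpha^2\log(1/\alpha)$, inequality (2) contains the lower bound in Theorem 1.1 of Keller and Klein (2019). In their setting, our method gives a more precise statement.

**Proposition 3.** *Let $Y_j=a_j\varepsilon_j$ in Theorem 2, where the $a_j$ are real numbers and the $\varepsilon_j$ are independent fair signs. Then*

$$W\ge\alpha^2\{\log_2(1/\alpha)-24\}.$$

A subcube has $W=\alpha^2\log_2(1/\alpha)$. Subcubes thus asymptotically minimize the degree-one weight among halfspaces of the same small measure.

### 4.2. Dependent components

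**Theorem 4.** *Fix $d$ and the copula, and suppose that Assumption 1 holds.*

*(a) There are $k,\alpha_0>0$, depending only on the copula, such that $V\ge k\alpha^{2-1/d}$ for all margins and all $\alpha\le\alpha_0$ for which $D$ is convex. Conversely, there are margins for which $D$ is convex for all small $\alpha$ and $V=O(\alpha^{2-1/d})$.*

*(b) Fix margins such that, for each $j$, the ratio $\log P\{f_j(X^{(j)})<t\}/\log t$ has a limit in $(0,\infty)$ as $t\to0$. Then $V=\alpha^{1+o(1)}$ as $\alpha\to0$.*

*(c) Let $d=2$ and $c(u,v)=1+\theta(1-2u)(1-2v)$ with $0<\theta<1$. There are margins for which $V=O(\alpha^2)$ as $\alpha\to0$.*

Part (b) applies to normal, log-normal, Gamma, Student and Fisher margins. When the true margins are of these types but are treated as unknown, no calibration gains a power of $\alpha$ over the empirical quantile. Part (c) shows that convexity cannot be removed from (a), even under arbitrarily weak dependence.

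## 5. Numerical illustration

### 5.1. The bivariate normal design

The first design of Verdier (2013) is the standard bivariate normal law with $\alpha=0.02$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $r^2=-2\log\alpha$. Then

$$V=2\Big\{2\Phi(-r)+\int_{-r}^r4\,\Phi\big(-\sqrt{r^2-x^2}\big)^2\varphi(x)\,dx-\alpha^2\Big\}.$$

Quadrature gives $V\approx0.0130$, against $\alpha(1-\alpha)=0.0196$. With unknown margins, at most about one third of the asymptotic variance can be removed. For $N/n=4$, which corresponds to Verdier's $N=2000$ and $n=500$, the procedure of Section 3.2 removes about 9%.

### 5.2. The most favourable margins

Table 1 brackets the largest ratio $\alpha(1-\alpha)/V$ over product densities. Its first row comes from $V=B(d,\alpha)$ and its second from (4).

**Table 1.** Largest variance reduction factor under independence, for $\alpha=0.001$.

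| Dimension $d$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| At least | 16 | 37 | 67 | 100 |
| At most | 34 | 88 | 184 | 386 |

## 6. Conclusion

Simulation from a copula model can calibrate a chart more accurately than an empirical quantile, but unknown margins limit the gain. Under independence, the smallest possible risk has order $d\alpha^2(\alpha^{-1/d}-1)$ in every dimension. The exponent $2-1/d$ persists for the copulas of Assumption 1 when the tolerance region is convex.

The inequalities for $W$ are nonasymptotic, while their statistical interpretation lets $n$ grow with $d$ and $\alpha$ fixed. The lower bounds concern nonparametric margins, as in Verdier's Method 2, and do not restrict a correctly specified parametric model. We have not determined the exact infimum of $V$ for fixed $d\ge3$, nor treated copulas with unbounded densities.

## Appendix A. Proof of Theorem 1

*Part (a).* Fix $g$ with $b=E(\mathbf 1_As_g)\ne0$. By (1), the model $(h_t)$ is differentiable in quadratic mean at zero, with bounded score $s_g$. The laws of the sample under $h_{z/\sqrt n}$ and $h$ are therefore contiguous. Put $T_n=\sqrt n\{\alpha-P_h(A_n)\}/b$, which is a statistic in this model. Then

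$$\sqrt n\{P_{h_{z/\sqrt n}}(A_n)-\alpha\}=-b(T_n-z)+z\Big(\int_{A_n}s_gh-b\Big)+O(n^{-1/2}).$$

The middle term is bounded. By consistency and contiguity, it tends to zero in probability under $h_{z/\sqrt n}$, hence in $L^2$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives

$$\sup_{I\text{ finite}}\liminf_n\max_{z\in I}E_{h_{z/\sqrt n}}(T_n-z)^2\ge1/Es_g^2.$$

Auxiliary randomness can be appended to the observations without changing the information. Thus $R(h)\ge b^2/Es_g^2$, and (a) follows.

*Part (b).* We need a stability property of level sets.

**Lemma 5.** *Suppose that $h_k\to h$ in $L^1$, that $E_k$ has the form $\{h_k<a_k\}$ or $\{h_k\le a_k\}$, and that $P_h(E_k)\to\alpha$. Then $P_h(E_k\triangle A)\to0$.*

**Proof.** For independent $X,X'$ with density $h$,

$$P_h(E_k\setminus A)\,P_h(A\setminus E_k)\le P\{h(X')<h(X),\ h_k(X')\ge h_k(X)\}\to0,$$

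because $h_k(X)\to h(X)$ in probability. The difference of the two factors also tends to zero. □

Let $(z_n)$ be bounded, and work under $h_{z_n/\sqrt n}$, with law $P_n$ and margins $F_{j,n}$. By contiguity, $\hat h\to h$ in $L^1$ in probability. Condition on the first $m$ observations, and let $\hat F_j$ be the empirical margins of the other $n'=n-m$.

The simulation law $\Pi_n$ gives mass $(n')^{-d}\{c(\hat F_1(y_1),\dots,\hat F_d(y_d))+O(1/n)\}$ to each point $y$ of the grid formed by the observed coordinates. Expand $c$ at $u=(F_{j,n}(y_j))_j$. For any Borel set $E$, this shows that $\Pi_n(E)$ equals, up to $O(1/n+\max_j\|\hat F_j-F_{j,n}\|_\infty^2)$, the V-statistic with bounded kernel

$$(x^0,\dots,x^d)\mapsto\mathbf 1_E(y)\Big[c(u)+\sum_j\partial_jc(u)\{\mathbf 1(x^0_j\le y_j)-u_j\}\Big],\qquad y=(x^1_1,\dots,x^d_d).$$

This kernel has mean $P_n(E)$. By the Hoeffding decomposition and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\Pi_n(E)-P_n(E)$ equals the linear term of that decomposition up to $O(1/n)$ in $L^2$, uniformly in $E$.

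Let $\pi_n(E)$ be the fraction of simulated points in $E$. The bounded differences inequality, the DKW inequality and Hoeffding's binomial bound give a constant $K$, independent of $E$ and of large $n$, such that

$$P\{\sqrt n\,|\pi_n(E)-P_n(E)|\ge x\}\le Ke^{-x^2/K}.\tag{A.1}$$

At $E=A$ and $P_n=P_h$, the influence function of the kernel is $\sum_j\psi_j(U_j)$, where

$$\psi_j(v)=P(A\mid U_j=v)-\alpha+E\big[\mathbf 1_A\,\partial_j\log c(U)\{\mathbf 1(v\le U_j)-U_j\}\big].$$

Set $\sigma^2=\operatorname{Var}\sum_j\psi_j(U_j)$.

Since $\hat h$ is analytic and nonconstant, the distribution function $H_n$ of $\hat h(X)$ under $P_n$ is continuous. Put $\beta_n=\alpha+x/\sqrt n$ and $E_n=\{H_n(\hat h)\le\beta_n\}$. For $\beta_n\in(0,1)$, we have $P_n(E_n)=\beta_n$ and

$$P_n(A_n)\le\beta_n\iff\pi_n(E_n)\ge\alpha.\tag{A.2}$$

For fixed $x$, Lemma 5 gives $P_h(E_n\triangle A)\to0$ in probability. The bounded kernels therefore converge in $L^2$, and the variances of their influence functions tend to $\sigma^2$. Apply Lindeberg's theorem to the linear term and, conditionally on the data, to the binomial simulation error. This gives

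$$\sqrt n\{\pi_n(E_n)-\beta_n\}\Rightarrow\mathcal N\big(0,\sigma^2+\alpha(1-\alpha)/\gamma\big).$$

By (A.2), $\sqrt n\{P_n(A_n)-\alpha\}$ has the same limit. By (A.1) and (A.2), its square is uniformly integrable. As $(z_n)$ was arbitrary, this proves the formula for $R(h)$. Consistency follows from Lemma 5, and (a) with $\gamma=\infty$ then gives $V\le\sigma^2$.

Finally, write $\|g\|^2=\sum_j\int_0^1g_j^2$. We have

$$E(\mathbf 1_As_g)=\sum_j\int_0^1\psi_jg_j,\qquad Es_g^2\le d(1+M)^2\|g\|^2.$$

Each $\psi_j$ has mean zero, so we may let $g$ tend to $\psi$ in $L^2$. The last term of $\psi_j$ is bounded by $M\alpha$. Hence

$$\frac{\|\psi\|^2}{d(1+M)^2}\le V\le\sigma^2\le d\|\psi\|^2,\qquad\big|\|\psi\|-\sqrt W\big|\le M\sqrt d\,\alpha.\tag{A.3}$$

Under independence, $Es_g^2=\|g\|^2$ and $\sigma^2=\|\psi\|^2=W$, so $V=W$. □

## Appendix B. Proof of Theorem 2

We use two published inequalities.

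*Feige (2006, Theorem 1).* If the $\xi_j$ are independent and nonnegative with $E\xi_j\le1$, then for every $\delta>0$,

$$P\Big(\sum_j\xi_j<\sum_jE\xi_j+\delta\Big)\ge\min\Big(\frac\delta{1+\delta},\frac1{13}\Big).\tag{B.1}$$

*Esseen (1968).* Let the $Y_j$ be independent, with independent copies $Y_j'$, and put $\omega(s)^2=\sum_jE\min\{(Y_j-Y_j')^2/s^2,1\}$ for $s>0$. For a universal constant $C_0$,

$$\sup_xP\Big(x\le\sum_jY_j\le x+s\Big)\le C_0/\omega(s).\tag{B.2}$$

Realize $Y_j$ as its quantile function evaluated at $U_j$, where the $U_j$ now denote independent uniform variables. Let $Q=P(\cdot\mid A)$. Under $Q$, the variable $U_j$ has the nondecreasing density $r_j(u)=P(A\mid U_j=u)/\alpha$. With $\chi_j^2=\int_0^1(r_j-1)^2$, we have $W=\alpha^2\sum_j\chi_j^2$.

The proof rests on two lemmas, established below.

**Lemma 6.** *For every $\eta\in(0,1/4]$,*

$$\prod_{j=1}^d\Big(1+\frac{\chi_j^2}{(1-\eta)^2}\Big)\ge\frac{(\eta/60)^2}{\alpha}.$$

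**Lemma 7.** $W\ge\{\alpha(1-\alpha)\}^4/(8C_0^2)$.

**Proof of (2) and (3).** Put $L=\log(1/\alpha)$ and $\ell=2\log(60/\eta)$. Lemma 6 and the inequality of arithmetic and geometric means give

$$\frac W{B(d,\alpha)}\ge(1-\eta)^2\,\frac{e^{(L-\ell)/d}-1}{e^{L/d}-1}.\tag{B.3}$$

The last fraction equals $1-(1-e^{-\ell/d})/(1-e^{-L/d})$. It is at least $1-\ell\tau$, because $1-e^{-x}\le x$ and $1/(1-e^{-x})\le1+1/x$. Since $W\ge0$, it follows that $W/B\ge1-2\eta-\ell\tau$. If $\tau\le1/4$, the choice $\eta=\tau$ gives (3), as $60e<164$. Otherwise $1/4<\tau<2.5$, and the right side of (3) is negative.

Now take $\eta=1/4$. If $L\ge2\ell$, concavity of $1-e^{-x}$ shows that the fraction in (B.3) is at least $e^{-\ell/d}(1-\ell/L)\ge e^{-\ell}/2$. If $L<2\ell$, then $240^{-4}<\alpha\le1/2$. Lemma 7 then bounds $W$ below by a universal constant, while $B\le\alpha(1-\alpha)\le1/4$. This proves (2).

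**Proof of (4).** We use a standard cyclic averaging argument. Form a $d\times d$ array whose rows are independent copies of $(Y_1,\dots,Y_d)$ under $Q$. Its entries sum to more than $dt$, so one of its $d$ cyclic diagonals sums to more than $t$. Each diagonal has independent coordinates with the margins of $Q$. Therefore

$$\frac1d\le E\Big[\mathbf 1_A\prod_jr_j(U_j)\Big]\le\Big\{\alpha\prod_j(1+\chi_j^2)\Big\}^{1/2}.$$

The inequality of means gives (4).

**Sharpness.** Put $p=\alpha^{1/d}$. Let each $f_j$ equal $1$ on $[0,1-p]$ and $1/2$ on $(1-p,1+p]$, and take $c_\alpha=2^{1-d}$. Almost surely, $A$ occurs exactly when all coordinates lie in the second interval. Hence $P_h(A)=p^d=\alpha$ and

$$V=W=d(p^{2d-1}-p^{2d})=B(d,\alpha).$$

Now convolve the margins with Gaussian densities whose variance tends to zero. The resulting product densities have the stated regularity and converge to $h$ in $L^1$. By Lemma 5, their alarm regions of probability $\alpha$ converge to $A$ in $P_h$-measure. The quantity $E\{P(A\mid X^{(j)})^2\}$ is the probability that two copies of $X$ sharing only their $j$th coordinate both lie in $A$. It therefore converges, and so does $W$. □

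**Proof of Lemma 6.** We construct a measure that gives $A$ a mass of order $\eta$ and whose density has a controlled second moment.

*Step 1: truncation.* Let $m_j$ be a median of $Y_j$ under $Q$, and put

$$w=\inf\Big\{s\ge0:\sum_jQ(Y_j>m_j+s)\le\eta\Big\}.$$

Then $\sum_jQ(Y_j>m_j+w)\le\eta\le\sum_jQ(Y_j\ge m_j+w)$. When $w=0$, the second inequality follows from the definition of a median.

By continuity, we can choose $b_j$ between $P(Y_j<m_j+w)$ and $P(Y_j\le m_j+w)$ so that the numbers $\epsilon_j=Q(U_j>b_j)$ sum to $\eta$. Almost surely,

$$Y_j\le m_j+w\ \text{ on }\{U_j\le b_j\},\qquad Y_j\ge m_j+w\ \text{ on }\{U_j>b_j\}.$$

Since $r_j$ is a nondecreasing density, $1-b_j\le\epsilon_j\le1/4$.

Let $G=\{U_j\le b_j\text{ for all }j\}$ and $q=Q(G)\ge1-\eta$. Put $\bar Q=Q(\cdot\mid G)$, and let $\bar r_j$ be the density of $U_j$ under $\bar Q$. Define

$$Z=\sum_{k=1}^dr_k(U_k)\mathbf 1(U_k>b_k)\prod_{j\ne k}\bar r_j(U_j).$$

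*Step 2: the mass of $A$.* Under $\bar Q$, the $Y_j$ are bounded above and their sum exceeds $t$, so they are bounded. Let $\xi_1,\dots,\xi_d$ be *independent*, with $\xi_j$ distributed as $m_j+w-Y_j$ under $\bar Q$. Then $\xi_j\ge0$, and the means $\Delta_j=E\xi_j$ satisfy

$$\sum_j(m_j+w-\Delta_j)>t.\tag{B.4}$$

Both $\{\xi_j\le w\}$ and $\{\xi_j\ge w\}$ have probability at least $(q-1/2)/q\ge1/3$. In particular, $\Delta_j\ge w/3$. We claim that, for each $k$,

$$P\Big(\sum_{j\ne k}\xi_j\le\sum_{j=1}^d\Delta_j\Big)\ge\frac1{39}.\tag{B.5}$$

Let $\Delta_i$ be the largest mean. The claim is trivial if $\Delta_i=0$. If $0<\Delta_i\le6\Delta_k$, it follows from (B.1) applied to $\xi_j/\Delta_i$, $j\ne k$, with $\delta=1/6$. Otherwise $i\ne k$ and $\Delta_i>2w$. The independent events

$$\{\xi_i\le w\}\qquad\text{and}\qquad\Big\{\sum_{j\ne i,k}\xi_j<\sum_{j\ne i,k}\Delta_j+\Delta_i/2\Big\}$$

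then have probabilities at least $1/3$ and $1/13$, and together they imply the event in (B.5).

The $k$th term of $Z$ is $\epsilon_k$ times a product probability density. Under that density, $Y_k\ge m_k+w$, and the variables $m_j+w-Y_j$, $j\ne k$, have the joint law of the $\xi_j$. By (B.4) and (B.5),

$$E(Z\mathbf 1_A)\ge\sum_k\epsilon_k/39=\eta/39.\tag{B.6}$$

*Step 3: the second moment.* Let $G_{-j}=\{U_i\le b_i\text{ for all }i\ne j\}$. For $u<b_j$,

$$q\bar r_j(u)=\frac{P(A\cap G_{-j}\mid U_j=u)}\alpha,\qquad r_j(u)-q\bar r_j(u)=\frac{P(A\setminus G_{-j}\mid U_j=u)}\alpha.$$

Both functions are nondecreasing, so $q|\bar r_j(u)-\bar r_j(v)|\le|r_j(u)-r_j(v)|$ on $(0,b_j)$. Comparing variances on this interval gives

$$\int_0^{b_j}\bar r_j^2=\frac1{b_j}+\int_0^{b_j}\Big(\bar r_j-\frac1{b_j}\Big)^2\le\frac1{b_j}+\frac1{q^2}\int_0^{b_j}(r_j-1)^2.$$

Moreover, $\int_{b_j}^1r_j^2=\int_{b_j}^1(r_j-1)^2+2\epsilon_j-(1-b_j)$, and

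$$1/b_j-(1-b_j)=1+(1-b_j)^2/b_j\le1+\epsilon_j.$$

The terms of $Z$ have disjoint supports. Consequently,

$$EZ^2\le\prod_j\Big(\int_0^{b_j}\bar r_j^2+\int_{b_j}^1r_j^2\Big)\le\prod_j\Big(1+3\epsilon_j+\frac{\chi_j^2}{q^2}\Big)\le e^{3\eta}\prod_j\Big(1+\frac{\chi_j^2}{(1-\eta)^2}\Big).$$

By (B.6) and the Cauchy–Schwarz inequality, $(\eta/39)^2\le\alpha\,EZ^2$. Since $39^2e^{3/4}<60^2$, the lemma follows. □

**Proof of Lemma 7.** Put $v=\alpha(1-\alpha)$, $S=\sum_jY_j$, $S'=\sum_jY_j'$ and $J=\mathbf 1(S>t)-\mathbf 1(S'>t)$. Then $E|J|=2v$. Let $T$ be the sum of the variables $(Y_j-Y_j')/s$, each clipped to $[-1,1]$. Since $\sum_jE\{E(J\mid Y_j,Y_j')^2\}=2W$, the Cauchy–Schwarz inequality gives $E(JT)\le\sqrt{2W}\,\omega(s)$.

Write $E_*$ for expectation given the unordered pairs $\{Y_j,Y_j'\}$. Conditionally, $(Y_j-Y_j')/s=a_j\varepsilon_j$ with $a_j\ge0$ and independent fair signs. As $S+S'$ is fixed, $J$ is an odd nondecreasing function of $\rho=\sum_ja_j\varepsilon_j$, so $E_*(J\varepsilon_j)\ge0$. With $a=\max(1,a_1,\dots,a_d)$,

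$$E_*(JT)=\sum_j\min(a_j,1)\,E_*(J\varepsilon_j)\ge E_*|J\rho|/a.$$

If $a=1$, this is at least $E_*\{|J|\mathbf 1(|\rho|\ge1)\}$. If $a>1$, it is at least $E_*|J|$, because $|J|$ is nondecreasing in $|\rho|$ and $E_*|\rho|\ge a$. Since $J=0$ when $S=S'$, we obtain

$$\sqrt{2W}\,\omega(s)\ge2v-P(0<|S-S'|<s).$$

By (B.2), the last probability is at most $2C_0/\omega(s)$. If $\omega$ takes the value $2C_0/v$, this gives $\sqrt{2W}\ge v^2/(2C_0)$. Otherwise $\omega<2C_0/v$ everywhere, because $\omega$ is continuous and vanishes at infinity. Letting $s\to0$ then gives the same bound. □

## Appendix C. Proof of Proposition 3

We may take $a_j\ge0$. Then $\mu_j=E(\varepsilon_j\mid A)\ge0$ and $W=\alpha^2\sum_j\mu_j^2$. Under the product law with density $Z=\prod_j(1+\mu_j\varepsilon_j)$, the variables $\xi_j=a_j(1-\varepsilon_j)$ are independent and nonnegative. Each vanishes with probability at least $1/2$.

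Require the variable with the largest mean to vanish, and apply (B.1) with $\delta=1$ to the others, divided by that mean. This shows that $\sum_j\xi_j$ is at most its mean with probability at least $1/26$. The conclusion is trivial if all means are zero. On this event, $\sum_ja_j\varepsilon_j\ge\sum_ja_j\mu_j>t$. Hence $E(Z\mathbf 1_A)\ge1/26$.

Next, for $0\le\mu\le1$,

$$\tfrac12\{(1+\mu)^{5/4}+(1-\mu)^{5/4}\}\le2^{\mu^2/4}.\tag{C.1}$$

Indeed, the coefficients of $\mu^{2k}$ on the two sides are $u_k=\binom{5/4}{2k}>0$ and $v_k=\lambda^k/k!$, with $\lambda=(\log2)/4$. For $k\ge1$,

$$\frac{u_{k+1}/v_{k+1}}{u_k/v_k}=\frac{(2k-5/4)(2k-1/4)}{2\lambda(2k+1)}>1.$$

Equality holds in (C.1) at $\mu=0$ and $\mu=1$. Thus $(v_k-u_k)_{k\ge1}$ sums to zero and changes sign once, from positive to negative. Since $\mu^{2k}$ is nonincreasing in $k$, (C.1) follows.

Hölder's inequality and (C.1) now give

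$$\frac1{26}\le\alpha^{1/5}(EZ^{5/4})^{4/5}\le\big(\alpha\,2^{\sum_j\mu_j^2}\big)^{1/5}.$$

Since $5\log_226<24$, the proof is complete. □

## Appendix D. Proof of Theorem 4

Let $c_-$ and $c_+$ be the minimum and maximum of $c$. By (A.3), it suffices to prove each estimate for $W$, apart from the upper bound in (b), which follows from $V\le\alpha$.

*Part (a).* Let $x\notin D$. By separation, one of the open orthants with vertex $x$ misses the convex set $D$. Therefore

$$\alpha\ge c_-\prod_j\min\{F_j(x_j),1-F_j(x_j)\}.$$

With $p=(\alpha/c_-)^{1/d}$, it follows that $A\subset\bigcup_j\{\min(U_j,1-U_j)\le p\}$. Each event in this union has probability at most $2p$. The Cauchy–Schwarz inequality gives

$$\alpha\le\sum_jE\big[P(A\mid U_j)\mathbf 1\{\min(U_j,1-U_j)\le p\}\big]\le\{2dp\,(W+d\alpha^2)\}^{1/2}.$$

Thus $W\ge c_-^{1/d}\alpha^{2-1/d}/(2d)-d\alpha^2$, which proves the lower bound.

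For the converse, take $f_j(x)=(x+\delta)/(1/2+\delta)$ on $[0,1]$, and let $\phi=\log\{h/h(0)\}$ on $[0,1]^d$. Since $F_j(x)\le x$,

$$\{\log(1+1/\delta)-M\}\sum_jx_j\le\phi(x)\le(1/\delta+M)\sum_jx_j.$$

The Hessian of $\phi$ at zero is $-\delta^{-2}I+O(1)$ as $\delta\to0$. Fix $\delta$ so small that this matrix is negative definite and the coefficient on the left is positive.

For small $s$, the set $\{\phi\le s\}$ lies in a neighbourhood of zero on which $\phi$ is strictly concave. On any segment of the cube, $\phi$ therefore has no interior minimum with value below $s$. It follows that $D=\{\phi\ge s\}$ is convex. Strict concavity also makes $\{\phi=s\}$ a null set, so $\alpha=P_h(\phi<s)$ is continuous for small $s$.

Finally, $\alpha\asymp s^d$ and $P(A\mid X^{(j)})=O(s^{d-1})$ uniformly. Hence $W=O(\alpha s^{d-1})=O(\alpha^{2-1/d})$.

*Part (b).* Let $\lambda$ be the smallest of the limits, attained at $j=1$, say. For $0<s<\lambda$, we have $E\{f_j(X^{(j)})^{-s}\}<\infty$ for all $j$, and hence $E\{h(X)^{-s}\}<\infty$. Markov's inequality gives $\alpha=O(c_\alpha^s)$.

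Choose $K$ such that $\prod_{j\ge2}f_j(X^{(j)})\le K$ with probability at least $1/2$ under the product of the margins. On the event $\{f_1(X^{(1)})<c_\alpha/(Kc_+)\}$, we have $P(A\mid X^{(1)})\ge c_-/2$. This forces $c_\alpha\to0$ as $\alpha\to0$, and gives

$$W+d\alpha^2\ge c_\alpha^{\lambda+o(1)}\ge\alpha^{\lambda/s+o(1)}.$$

Letting $s$ increase to $\lambda$ proves (b).

*Part (c).* Give both margins the quantile function $F^{-1}(u)=\int_0^u\{1-\theta(1-2v)^2\}^{1/2}dv$, and put $\zeta(u)=\operatorname{artanh}\{\sqrt\theta(1-2u)\}$. Then $f(F^{-1}(u))=\cosh\zeta(u)$ and $c(u,v)=1+\tanh\zeta(u)\tanh\zeta(v)$. Hence

$$h(X)=\cosh\{\zeta(U_1)+\zeta(U_2)\}.$$

Almost surely, $A=\{|\zeta(U_1)-\zeta(1-U_2)|<s\}$ for some $s$. The function $\zeta$ is bi-Lipschitz, and $c$ is bounded above and away from zero. For small $s$, we thus have $\alpha\asymp s$ and $P(A\mid U_j)=O(s)$ uniformly. Therefore $W=O(\alpha^2)$. □
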